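# Converse Theorems for Stationary Proximal Decomposition Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for monotone inclusions are usually shown to converge by identifying them with a hybrid proximal point method in a suitable metric. We prove converses for stationary schemes that combine linear operations with one resolvent of each operator per iteration, and that are required to work in every finite dimension. The operators are coupled by a connected orthogonal relation, which covers sums and composite mappings. Such a scheme converges under small relative errors, measured by the ε-enlargement, if and only if its linear part is stable and it satisfies a quadratic Fejér inequality involving finitely many past evaluations. A stable scheme with no such inequality has cycles with arbitrarily small relative errors. The number of past evaluations needed is unbounded, already for two operators. For sums of $N$ operators and the minimal number $N-1$ of stored vectors, we determine all schemes whose exact iterations always converge. Each is a proximal point method in an explicit metric, with relaxation parameter at most 2.

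**Keywords:** Proximal point methods, maximal monotone operator, splitting, decomposition, relative error, minimal lifting, converse Lyapunov theorem

## 1. Introduction

Let $T$ be a maximal monotone operator on a Euclidean space, and consider the inclusion

$$0\in T(z). \tag{1}$$

When $T$ is assembled from simpler operators, one wants to solve (1) using only the resolvents of the pieces. The usual way to justify such a method is to recognize it as a proximal point method, as Eckstein and Bertsekas [5] did for Douglas–Rachford splitting.

A flexible form of this argument uses the hybrid method of Solodov and Svaiter [18], with the variable metric of [15]. For a symmetric positive definite matrix $M$, an iteration reads

$$\hat v\in T^{\varepsilon}(\hat z),\qquad \delta=M\hat v+\hat z-z^k,\qquad z^{k+1}=z^k-\tau aM\hat v . \tag{2}$$

Here $T^\varepsilon$ is the enlargement of [3], $\tau\in(0,2)$, and $a$ is a stepsize that equals 1 when $\delta=0$ and $\varepsilon=0$. The errors $\|\delta\|^2$ and $\varepsilon$ may be a fixed fraction of the squared step. The analysis rests on the Fejér inequality

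$$\|z^{k+1}-z^*\|^2_{M^{-1}}+\alpha\|z^{k+1}-z^k\|^2\le\|z^k-z^*\|^2_{M^{-1}},\qquad\alpha>0, \tag{3}$$

which holds for every solution $z^*$.

Lotito, Parente and Solodov [9] showed that the freedom to choose the metric brings further methods under (2), among them the splitting of composite mappings [16] and proximal alternating directions. They deduced linear convergence under an error bound. Their work suggests the reverse question. Does every decomposition method that works have an explanation of this kind?

We answer it for stationary schemes that evaluate one resolvent of each operator per iteration. Forward steps and parameters that change with the iteration are not treated.

- A scheme converges under small relative errors in all dimensions if and only if its linear part is stable and it satisfies a version of (3) with finite memory (Theorem 2.2). Each such inequality is a semidefinite feasibility problem, so this hierarchy of tests is complete. Every such scheme converges linearly under an error bound.
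- For sums of $N$ operators and $N-1$ stored vectors, no memory is needed. We characterize the schemes whose exact iterations are bounded, those whose exact iterations converge, and those that tolerate errors (Theorem 3.1). All have the form (2), with $\tau\le2$.
- With more storage, the required memory can be any positive integer, and (3) can fail in every norm. There is also a scheme that converges for all linear operators and cycles for nonlinear ones (Proposition 3.4).

Ryu [17] proved that Douglas–Rachford splitting is the only always convergent scheme for two operators and one stored vector. Malitsky and Tam [10] proved that $N$ operators need $N-1$ stored vectors, and raised the problem of describing all such schemes. Sufficient conditions for convergence appear in [2, 14]. Åkerman, Chenchene, Giselsson and Naldi [1] characterized the schemes with minimal storage that are *averaged*, allowing forward steps as well. Theorem 3.1 assumes only convergence. It also exhibits convergent schemes that are not averaged in any inner product.

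Several of our tools come from control theory. The weights in Theorem 2.2 are multipliers of Zames–Falb type [21], brought into optimization in [8]. The superposition of time shifts is due to Megretski and Treil [12], the homotopy argument to Megretski and Rantzer [11], and the construction of a storage function to Willems [20].

The closest converse theorem is that of Kharitenko and Scherer [6]. They showed that the Zames–Falb test is exact for loops with a slope-restricted nonlinearity, when stability is required in every dimension. That test is a strict frequency inequality. For a splitting method it cannot be strict, because the transfer matrix is orthogonal at frequency zero. We show that the relative error of hybrid methods supplies the missing slack, and that finite memory can be reached despite this degeneracy. Computer searches for Lyapunov inequalities and for cycles were developed in [19] and [4], respectively. Theorem 2.2 shows that, in our setting, one of the two objects always exists for a stable scheme, if the cycles may contain small relative errors.

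Our notation is as follows. Matrices that represent variables carry the Frobenius norm. A square matrix is *stable* if its spectral radius is less than 1. We write $X\succeq0$ for a positive semidefinite Hermitian matrix, and $\mathbf 1$ for the vector of ones. The letter $\kappa$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the scheme and on the Fejér inequality in use.

We use two classical facts. First, $T\mapsto 2(I+T)^{-1}-I$ is a bijection from maximal monotone operators onto everywhere defined nonexpansive maps [13]. Second, a nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space [7].

## 2. Error Tolerance and Fejér Inequalities with Memory

Write $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$ and fix an $n\times n$ matrix $U$. A *problem of size $r$* consists of maximal monotone operators $T_i$ on $\mathbb R^{n_i\times r}$. It asks for $x,v\in\mathbb R^{n\times r}$ such that

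$$v_i\in T_i(x_i)\quad(i=1,\dots,N),\qquad x+v=U(x-v). \tag{4}$$

If $U$ is the reflection through a subspace $S$, the last equation says that the columns of $x$ lie in $S$ and those of $v$ lie in $S^\perp$. Taking $n_i=1$ and $S=\mathbb R\mathbf 1$ gives $0\in\sum_iT_i(x)$ in $\mathbb R^r$. Taking for $S$ the range of a matrix gives a composite inclusion.

Put $R_i=2(I+T_i)^{-1}-I$, $R=R_1\times\dots\times R_N$, $y=x+v$ and $b=x-v$. Then (4) becomes $y=UR(y)$. We shall use the forms

$$q_i(y,b)=\|y_i\|^2-\|b_i\|^2=4\langle x_i,v_i\rangle .$$

A *scheme* is given by real matrices $A,B,C,D$, independent of $r$ and of the operators. Its transfer matrix is $G(\zeta)=C(\zeta I-A)^{-1}B+D$. Throughout this section we assume:

**A1** $U$ is orthogonal, and no product of a nonempty proper subfamily of the spaces $\mathbb R^{n_i}$ is invariant under $U$.

**A2** $D$ is strictly block lower triangular.

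**A3** $I-A$ is invertible and $G(1)=U$.

Assumption A1 says that the problem does not fall apart into independent problems. By A2, the operators can be evaluated in order. By A3, the solutions $y^*$ correspond one to one to the fixed points $z^*=(I-A)^{-1}BR(y^*)$ of the iteration below. Constant stepsizes and constant symmetric metrics in the subproblems are absorbed by a linear change of variables in each block.

**Algorithm 2.1.** *Fix $\sigma\ge0$ and choose $z^0$.*

**Proximal steps:** *For $i=1,\dots,N$, set $y_i^k=(Cz^k+Db^k)_i$. Find $x_i^k$ and $v_i^k\in T_i^{\varepsilon_k}(x_i^k)$ with $x_i^k+v_i^k=y_i^k$, and set $b_i^k=x_i^k-v_i^k$.*

**Update:** *Set $z^{k+1}=Az^k+Bb^k$. The error must satisfy $4\varepsilon_k\le\sigma\|z^{k+1}-z^k\|^2$.*

For example, the method of [16] has $N=1$, $A=I/2$, $B=U/2$, $C=I$ and $D=0$.

A sequence generated by Algorithm 2.1 is a *$\sigma$-run*, and it is *exact* if $\sigma=0$. The scheme is *tolerant* if there is $\sigma>0$ such that $\{z^k\}$ converges for every $\sigma$-run on every solvable problem of every size.

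Put $d^k=z^{k+1}-z^k$ and $\eta_k=\sigma\|d^k\|^2$. By the definition of the enlargement, the requirement on the proximal steps is

$$\|b_i^k-R_i(y')\|^2\le\|y_i^k-y'\|^2+\eta_k\qquad\text{for all }y'. \tag{6}$$

Taking for $y'$ the midpoint of $y_i^k$ and $y_i^j$ gives

$$q_i(y^k-y^j,b^k-b^j)\ge-2(\eta_k+\eta_j). \tag{7}$$

We now introduce memory into (3). A *history* of length $L\geq0$ is a tuple $\xi=(z;y^{-1},b^{-1},\dots,y^{-L},b^{-L})$. Given $\xi$ and $b$, put $y=Cz+Db$ and $z^+=Az+Bb$. Let $\xi^+$ be the history obtained by replacing $z$ with $z^+$, inserting $(y,b)$ in front, and dropping the oldest pair. For weights $\mu_{il}\ge0$, define

$$s(\xi,b)=\sum_{i=1}^N\Big[q_i(y,b)+\sum_{l=1}^L\mu_{il}\,q_i(y-y^{-l},b-b^{-l})\Big].$$

A *Fejér inequality with memory $L$* consists of such weights, a number $\alpha>0$ and a quadratic form $V$, such that

$$V(\xi^+)+s(\xi,b)+\alpha\|z^+-z\|^2\le V(\xi)\qquad\text{for all }\xi,b. \tag{8}$$

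For $r=1$ this is a linear matrix inequality in $(V,\mu,\alpha)$. It extends to every $r$ by summing over columns.

If the variables are measured from a solution, monotonicity gives $s\ge0$ along exact runs, so $V$ decreases. No sign condition is imposed on $V$. If $L=0$ and $A$ is stable, taking $b=0$ shows that $V$ is positive definite, and (8) gives (3).

For $|\zeta|=1$, we associate with the weights the matrix

$$\Lambda(\zeta)=\operatorname{diag}\big(\lambda_i(\zeta)I_{n_i}\big),\qquad\lambda_i(\zeta)=1+\sum_{l=1}^L\mu_{il}|1-\zeta^l|^2. \tag{9}$$

**Theorem 2.2.** *Under* A1–A3, *the following are equivalent.*

*(a) The scheme is tolerant.*

*(b) $A$ is stable, and for some $\sigma>0$ no $\sigma$-run on a solvable problem has $\{z^k\}$ periodic and nonconstant.*

*(c) $A$ is stable, and there are a finite $L$, weights $\mu_{il}\ge0$ and $\gamma>0$ such that*

$$\Lambda-G^*\Lambda G\succeq\gamma|\zeta-1|^2I\qquad\text{for }|\zeta|=1. \tag{10}$$

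*(d) $A$ is stable, and the scheme satisfies a Fejér inequality with finite memory.*

*If these conditions hold, there are $\sigma>0$ and $\kappa$, independent of the problem and of its size, such that every $\sigma$-run and every fixed point $z^*$ satisfy*

$$\sup_k\|z^k-z^*\|^2+\sum_{k=0}^\infty\|d^k\|^2\le\kappa\|z^0-z^*\|^2. \tag{11}$$

*On a solvable problem, $\{(x^k,v^k)\}$ then converges to a solution. Suppose in addition that, for some $L_1,L_2>0$, the distance from $y$ to the solution set is at most $L_1\|y-UR(y)\|$ whenever $\|y-UR(y)\|\le L_2$. Then the convergence is R-linear.*

**Proof.** *(a) ⇒ (b).* If every $T_i$ is the identity, then $R=0$ and $z^{k+1}=Az^k$. Convergence and A3 force $A^k\to0$. The second assertion is immediate.

*(b) ⇒ (c).* We first obtain weights with infinite support, and then truncate them.

**Step 1: separation.** Let $b=(b^k)_{k\in\mathbb Z}$ be a finitely supported sequence of any size $r$. Let $z,y$ solve

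$$z^{k+1}=Az^k+Bb^k,\qquad y^k=Cz^k+Db^k,$$

with $z^k=0$ for very negative $k$. They decay exponentially as $k\to\infty$. Put

$$e=\sum_k\|d^k\|^2,\qquad c_i(l)=\sum_k\big(\langle y_i^k,y_i^{k-l}\rangle-\langle b_i^k,b_i^{k-l}\rangle\big),$$

and define $m_{i0}=c_i(0)$ and $m_{il}=2c_i(0)-2c_i(l)$ for $l\ge1$. Thus

$$m_{i0}=\sum_kq_i(y^k,b^k),\qquad m_{il}=\sum_kq_i(y^k-y^{k-l},b^k-b^{k-l}),\qquad \lim_{l\to\infty}m_{il}=2m_{i0}.$$

With $\sigma$ as in (b), we claim that it is impossible to have

$$m_{il}+\sigma e/2>0\qquad\text{for all }i\text{ and all }l\ge0. \tag{12}$$

Suppose that (12) holds. If $e=0$, then $z\equiv0$, so $y_1\equiv0$ by A2 and $m_{10}\le0$. Hence $e>0$.

For an integer $p$, periodize $z$ by setting $\bar z^k=\sum_jz^{k+jp}$. Place all shifts side by side:

$$\mathbf z^k=(\bar z^k,\bar z^{k+1},\dots,\bar z^{k+p-1}).$$

Define $\mathbf y^k$ and $\mathbf b^k$ in the same way. These sequences have size $rp$ and period $p$, and they satisfy the linear equations of the scheme. The number $e_p=\|\mathbf z^{k+1}-\mathbf z^k\|^2$ does not depend on $k$, and $e_p\to e$ as $p\to\infty$. Moreover,

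$$\langle\mathbf y_i^k,\mathbf y_i^{k-l}\rangle-\langle\mathbf b_i^k,\mathbf b_i^{k-l}\rangle=\sum_jc_i(l+jp).$$

The right-hand side differs from $c_i(l)$ by $o(1)$, uniformly for $|l|\le p/2$. So for large $p$, the number $\eta=\sigma e_p$ is positive, and (12) gives

$$q_i(\mathbf y^k,\mathbf b^k)\ge-\eta,\qquad q_i(\mathbf y^k-\mathbf y^j,\mathbf b^k-\mathbf b^j)\ge-\eta\qquad\text{for all }k,j.$$

Let $u_0,\dots,u_{p-1}$ be an orthonormal basis of $\mathbb R^p$. The last inequalities show that the assignment

$$(0,0)\mapsto0,\qquad(\mathbf y_i^k,\sqrt\eta\,u_k)\mapsto\mathbf b_i^k\quad(0\le k<p)$$

is nonexpansive. Extend it to a nonexpansive map $\tilde R_i$, and put $R_i=\tilde R_i(\cdot,0)$. Then $R(0)=0$, so the problem is solvable, and (6) holds with $\eta_k=\eta$. We have constructed a periodic nonconstant $\sigma$-run. This contradicts (b) and proves the claim.

The arrays $(m_{il}+\sigma e/2)$ form a convex cone, since placing two sequences side by side adds their arrays. This cone lies in the Banach space of $N$-tuples of convergent sequences, and it misses the interior of the positive cone. It is therefore separated from the positive cone by a nonzero positive functional. Such a functional is a summable nonnegative combination of the coordinates and of their limits.

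Normalize its total mass to 1, and absorb the limits into the terms with $l=0$. We obtain summable weights $\mu_{il}\ge0$, $l\ge0$, with

$$\sum_{i,l}\mu_{il}m_{il}+\sigma e/2\le0\qquad\text{for every finitely supported }b.$$

Let $\Lambda$ be the block diagonal matrix with the continuous entries $\lambda_i=\mu_{i0}+\sum_{l\ge1}\mu_{il}|1-\zeta^l|^2$, and put $Z=(\zeta I-A)^{-1}B$. Apply Parseval's identity to longer and longer segments of $b^k=\zeta^ku$, where $u\in\mathbb C^n$ is regarded as two real columns. This gives

$$\Lambda-G^*\Lambda G\succeq\tfrac\sigma2|\zeta-1|^2Z^*Z\qquad\text{for }|\zeta|=1. \tag{13}$$

Call a real matrix *block scalar* if it has the form $\operatorname{diag}(t_iI_{n_i})$. By A2, there is a positive definite block scalar $\Lambda_0$ with $D^\top\Lambda_0D\preceq\Lambda_0/4$: take rapidly decreasing entries. Since $G=CZ+D$,

$$\Lambda_0-G^*\Lambda_0G\succeq\Lambda_0/2-\kappa Z^*Z.$$

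Add a small positive multiple of $|\zeta-1|^2\Lambda_0$ to $\Lambda$, which only increases the weights $\mu_{i1}$. Then (13) yields (10), for now with summable weights.

**Step 2: behavior at frequency zero.** Write $\zeta=e^{\mathrm i\omega}$, and regard all matrices as functions of $\omega$. Put $\Lambda=\lambda_1I+f$, so that the first block of $f$ vanishes.

For block scalar $f$, the symmetric matrix $\mathcal N(f)=f-U^\top fU$ has trace zero. It vanishes only if $f$ commutes with $U$, and by A1 this happens only if $f$ is a multiple of $I$. Hence, for block scalar $f$ with vanishing first block,

$$\mathcal N(f)\succeq-tI\quad\Longrightarrow\quad\|f\|\le\kappa t. \tag{14}$$

We have $G=U+\mathrm i\omega G_1+O(\omega^2)$ with $G_1$ real. Taking real parts of the entries in (10) gives

$$\mathcal N(f(\omega))\succeq\big(\gamma|\zeta-1|^2-\kappa\omega^2\|\Lambda(\omega)\|\big)I.$$

By (14), $f(\omega)=O(\omega^2)$. Taking traces shows that $\|\Lambda(\omega)\|$ is bounded away from zero near $\omega=0$. Thus $\Lambda(0)$ is a positive multiple of $I$. After rescaling, $\mu_{i0}=1$ for all $i$.

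Now (10) gives $I-G^*G\succeq-O(\omega^2)I$ for both signs of $\omega$. The first-order term of $I-G^*G$ therefore vanishes, and

$$\Gamma=(I-G^*G)/|\zeta-1|^2$$

extends continuously to the whole circle. The function $g=f/|\zeta-1|^2$ is even and bounded, and (10) becomes

$$\lambda_1\Gamma+g-G^*gG\succeq\gamma I\qquad(\zeta\ne1). \tag{15}$$

**Step 3: finite memory.** Let $g_L$ be the Fejér mean of $g$, with Fourier coefficients $\theta_l\hat g(l)$, where $\theta_l=\max\{0,1-|l|/L\}$. The Fejér kernel is a probability density that concentrates at zero. Also, $g$ is bounded, while $\lambda_1\Gamma$ and $G$ are uniformly continuous. Averaging (15) against this kernel therefore gives, uniformly on the circle,

$$\lambda_1\Gamma+g_L-G^*g_LG\succeq(\gamma-o(1))I\qquad\text{as }L\to\infty. \tag{16}$$

Put $f_L=|\zeta-1|^2g_L$. Its Fourier coefficients are

$$\hat f_L(l)=\theta_l\hat f(l)+(\theta_l-\theta_{l-1})\hat g(l-1)+(\theta_l-\theta_{l+1})\hat g(l+1).$$

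Consequently,

$$\sum_l\|\hat f_L(l)-\hat f(l)\|\le\sum_l(1-\theta_l)\|\hat f(l)\|+\frac2L\sum_{|l|\le L+1}\|\hat g(l)\|\longrightarrow0.$$

Here the first sum tends to zero because $\hat f$ is summable. The second term tends to zero by the Riemann–Lebesgue lemma.

The $i$-th entry of $f_L$ is a cosine polynomial of degree at most $L$ that vanishes at $\omega=0$. It thus equals $\sum_{l=1}^L\nu_{il}|1-\zeta^l|^2$ for some real $\nu_{il}$. Set

$$\beta_l=\max_i|\nu_{il}-(\mu_{il}-\mu_{1l})|,\qquad\mu'_{il}=\mu_{1l}+\beta_l+\nu_{il}\qquad(1\le l\le L).$$

Then $\mu'_{il}\ge\mu_{il}\ge0$, and we have just shown that $\sum_{l\le L}\beta_l\to0$. The matrix (9) built from $\mu'$ is $\lambda'I+f_L$, where

$$\lambda'=1+\sum_{l\le L}(\mu_{1l}+\beta_l)|1-\zeta^l|^2\longrightarrow\lambda_1\quad\text{uniformly}.$$

By (16), this matrix satisfies (10) with $\gamma/2$ when $L$ is large. This proves (c).

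*(c) ⇒ (d).* Take $r=1$, and keep $L$ and the weights from (c). Given a history $\xi$ and a finitely supported sequence $b=(b^k)_{k\ge0}$, let $\xi^k$ be the successive histories starting from $\xi^0=\xi$. Define

$$J(\xi,b)=\sum_{k\ge0}\big[s(\xi^k,b^k)+\alpha\|d^k\|^2\big],\qquad |b|_\Delta^2=\|b^0\|^2+\sum_{k\ge1}\|b^k-b^{k-1}\|^2.$$

For small $\alpha>0$, Parseval's identity and (10) give $J(0,b)\le-\frac\gamma2|b|_\Delta^2$.

Write $J(\xi,b)=J(\xi,0)+2\ell_\xi(b)+J(0,b)$. The response to $\xi$ with zero input decays exponentially. The response to $b$ at time $k$ is bounded by $\kappa\max_{j\le k}\|b^j\|\le\kappa\sqrt{k+1}\,|b|_\Delta$. Hence $|\ell_\xi(b)|\le\kappa\|\xi\|\,|b|_\Delta$. It follows that

$$V(\xi):=\sup_bJ(\xi,b)=J(\xi,0)+\|\ell_\xi\|_*^2$$

is finite, where $\|\cdot\|_*$ is dual to the inner product norm $\sqrt{-J(0,\cdot)}$. Since $\ell_\xi$ is linear in $\xi$, the function $V$ is a quadratic form. Fixing $b^0$ and maximizing over the remaining terms gives (8).

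*(d) ⇒ (a), and the remaining assertions.* Translate the variables so that $z^*=0$ and $R(0)=0$. Set $y^k=b^k=0$ and $\eta_k=0$ for $k<0$, which is consistent with (6) and (7). For any square summable solution of the linear equations of the scheme, summing (8) gives

$$\sum_{k\ge0}\big[s(\xi^k,b^k)+\alpha\|d^k\|^2\big]\le\kappa\|z^0\|^2. \tag{17}$$

**Step 4: exact runs with $\rho R$ in place of $R$ are square summable, for $0\le\rho<1$.** Fix $\bar\rho<1$, and consider the disturbed recursion $b^k=\rho R(y^k)+u^k$. Call $\rho\in[0,\bar\rho]$ *good* if $y\in\ell^2$ for every $z^0$ and every $u\in\ell^2$. In that case $b$ and $z$ are also in $\ell^2$. The value $0$ is good because $A$ is stable.

If $\rho$ is good, then (17) and the nonexpansiveness of each $R_i$ give

$$(1-\bar\rho^2)\|y\|_{\ell^2}^2\le\kappa\big(\|z^0\|^2+\|y\|_{\ell^2}\|u\|_{\ell^2}+\|u\|_{\ell^2}^2\big).$$

Therefore $\|y\|_{\ell^2}\le\bar\kappa(\|z^0\|+\|u\|_{\ell^2})$, where $\bar\kappa$ depends on $\bar\rho$ but not on $\rho$.

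Let $\rho\le\rho'\le\min\{\bar\rho,\rho+1/(2\bar\kappa)\}$. Up to any time $K$, a trajectory for $\rho'$ is a trajectory for $\rho$ with disturbance $u+(\rho'-\rho)R(y)$, which we cut off after time $K$. So the norm of $(y^0,\dots,y^K)$ is at most $\bar\kappa(\|z^0\|+\|u\|_{\ell^2})$ plus half of itself. Hence $\rho'$ is good, and finitely many such steps reach $\bar\rho$.

**Step 5: proof of (11).** Take a $\sigma$-run, an index $K$ and $\rho\in[0,1)$. Follow the run until $z^K$, and continue with $\tilde b^k=\rho R(\tilde y^k)$ for $k\ge K$. By Step 4, (17) applies to this spliced sequence. We bound its terms from below.

- For $k<K$, (6) gives $q_i(y^k,b^k)\ge-\eta_k$. Pairs of indices below $K$ satisfy (7).
- For $k\ge K$, we have $q_i(\tilde y^k,\tilde b^k)\ge(1-\rho)\|\tilde y_i^k\|^2$. Pairs of indices that are both at least $K$ contribute nonnegative terms.
- For $j<K\le k$, convexity of the squared norm and (6) give
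$$\|b_i^j-\rho R_i(\tilde y_i^k)\|^2\le\|y_i^j-\tilde y_i^k\|^2+\eta_j+(1-\rho)\|b_i^j\|^2 .$$

Only pairs at distance at most $L$ occur in $s$. Choose $\sigma$ so small that all the terms $\eta_k$ are absorbed by $\frac\alpha2\sum_{k<K}\|d^k\|^2$. With $t=1-\rho$, we obtain

$$\sum_{k<K}\|d^k\|^2+\sum_{k\ge K}\big(\|\tilde d^k\|^2+t\|\tilde y^k\|^2\big)\le\kappa\Big(\|z^0\|^2+t\sum_{j=K-L}^{K-1}\|b^j\|^2\Big). \tag{18}$$

Letting $t\to0$ and then $K\to\infty$ gives $\sum_k\|d^k\|^2\le\kappa\|z^0\|^2$.

By (6) and A2, $\|b^j\|\le\kappa(\|z^j\|+\|d^j\|)$. The bound just proved then shows that the right-hand side of (18) is at most $\kappa(\|z^0\|^2+t\|z^K\|^2)$. Also, $(I-A)\tilde z^k=B\tilde b^k-\tilde d^k$, so $\|\tilde z^k\|\le\kappa(\|\tilde y^k\|+\|\tilde d^k\|)$. Since $\tilde z^K=z^K$ and $\tilde z^k\to0$,

$$\begin{aligned}\|z^K\|^2&\le2\sum_{k\ge K}\|\tilde z^k\|\,\|\tilde d^k\|\le t^{-1/2}\sum_{k\ge K}\big(t\|\tilde z^k\|^2+\|\tilde d^k\|^2\big)\\&\le\kappa\big(t^{-1/2}\|z^0\|^2+t^{1/2}\|z^K\|^2\big).\end{aligned}$$

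Fixing $t$ with $\kappa t^{1/2}\le1/2$ completes the proof of (11).

**Step 6: convergence.** By (11), the run is bounded and $d^k\to0$. By (6),

$$\|b^k-R(y^k)\|\le\sqrt{N\sigma}\,\|d^k\|. \tag{19}$$

Hence every cluster point $\bar z$ of $\{z^k\}$ is a fixed point. Apply (11) with $z^*=\bar z$, starting from iterates that approach $\bar z$. This gives $z^k\to\bar z$. By (19) and A2, $(y^k,b^k)$ converges to the corresponding solution.

Finally, A3 gives

$$z^k=(I-A)^{-1}(Bb^k-d^k),\qquad y^k=Ub^k-C(I-A)^{-1}d^k.$$

With (19), this yields $\|y^k-UR(y^k)\|\le\kappa\|d^k\|$. Under the error bound, for large $k$ there is therefore a fixed point within distance $\kappa'\|d^k\|$ of $z^k$, where $\kappa'$ depends also on $L_1$. Restarting (11) at $k$ gives

$$\sum_{j\ge k}\|d^j\|^2\le\kappa\kappa'^2\|d^k\|^2.$$

These tails thus decrease geometrically, which gives the linear rate. □

## 3. Applications

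We first show that the memory in Theorem 2.2 disappears when storage is minimal, and that exact convergence can then be characterized as well. We next show that neither the memory nor the nonlinear test problems can be avoided in general.

### 3.1. Splitting Methods with Minimal Lifting

Consider $0\in\sum_{i=1}^NT_i(x)$ in $\mathbb R^r$, with $N\ge2$. Following [10, 17], a *frugal resolvent splitting* is an iteration built from linear combinations and one evaluation of each $(I+\gamma_iT_i)^{-1}$, where $\gamma_i>0$. It is required to have a fixed point exactly when the problem is solvable. It has *minimal lifting* if its state consists of $N-1$ vectors of $\mathbb R^r$.

We derive a normal form. After ordering the operators, one iteration computes $v_i\in T_i(x_i)$ with $v+Kx=Ez$, where $K$ is lower triangular and $K_{ii}=1/\gamma_i$. The new state $z^+$ is linear in $(z,x)$.

Take $r=1$. The pairs $(x,v)$ that occur at fixed points are exactly those with $x\in\mathbb R\mathbf 1$ and $v\perp\mathbf 1$. Indeed, such a fixed point persists if each $T_i$ is replaced by the normal cone to $\{x_i\}$, or by the constant $v_i$. Solvability of these two problems gives the two conditions. Conversely, the operators $T_i(u)=v_i+u-x_i$ force any prescribed pair satisfying them.

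It follows that the range of $E$ contains $\mathbf 1^\perp$. Under minimal lifting, $E$ is thus a bijection onto $\mathbf 1^\perp$, and $\mathbf 1^\top K\mathbf 1=0$. In the variable $w=Ez$, the difference $w^+-w$ is linear in $(w,x)$ and vanishes precisely when $x\in\mathbb R\mathbf 1$. Every such splitting therefore has the form

$$v_i^k\in T_i(x_i^k),\qquad v^k+Kx^k=w^k,\qquad w^{k+1}=w^k-Wx^k, \tag{20}$$

where the columns of $w^k$ lie in $\mathbf 1^\perp$ and $\ker W=\ker W^\top=\mathbb R\mathbf 1$. After the scaling $(x_i,v_i)\mapsto(\gamma_i^{-1/2}x_i,\gamma_i^{1/2}v_i)$, this is a scheme satisfying A1–A3.

Put

$$Q=K+K^\top-W,\qquad H(s)=K+(s-\tfrac12)W\quad(s\in\mathbb C).$$

A *resonance* is a pair of a real number $t$ and a Hermitian matrix $X\succeq0$ such that

$$WX\ne0,\qquad\operatorname{Re}\,(H(\mathrm it)X)_{ii}=0\quad(i=1,\dots,N).$$

We call (20) *averaged* if there is an inner product on $\mathbf 1^\perp$, applied to each column, in which $w^k\mapsto w^{k+1}$ is averaged with a constant independent of the problem.

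**Theorem 3.1.** *Consider a frugal resolvent splitting with minimal lifting, written as* (20).

*(a) Its exact runs are bounded on all solvable problems if and only if*

$$W=W^\top\succeq0,\qquad Q\succeq0. \tag{21}$$

*Boundedness for linear operators on $\mathbb R^{2N}$ already implies* (21). *Under* (21), *the splitting is the exact method* (2) *for a maximal monotone operator on $(\mathbf 1^\perp)^r$, with $M=W/2$ and $\tau=2$.*

*(b) Its exact runs converge on all solvable problems if and only if* (21) *holds and there is no resonance.*

*(c) The following are equivalent: the splitting is tolerant; it is averaged;* (21) *holds and $\ker Q=\mathbb R\mathbf 1$. In this case it satisfies a Fejér inequality with memory 0, and it is the exact method* (2) *with some $\tau\in(0,2)$.*

The necessity statements rest on the following construction.

**Lemma 3.2.** *Let $s\ne1/2$ and $\zeta=(2s+1)/(2s-1)$, so that*

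$$|\zeta|^2-1=2|\zeta-1|^2\operatorname{Re}s .$$

*Suppose that $X\succeq0$, $WX\ne0$, and $\operatorname{Re}(H(s)X)_{ii}\le0$ for all $i$. Then some problem on $\mathbb C^N=\mathbb R^{2N}$ has the fixed point $0$ and an exact run $w^k=\zeta^kw^0$ with $w^0\ne0$. If $X\succ0$, its operators can be taken linear.*

**Proof.** Factor $X=xx^*$ and put $v=-H(s)x$. The rows satisfy $\operatorname{Re}\langle x_i,v_i\rangle\ge0$.

If $x_i\ne0$, write $v_i=a_ix_i+p_i$ with $p_i\perp x_i$, so that $\operatorname{Re}a_i\ge0$. Let $T_i$ be $a_iI$ plus a skew-Hermitian map that sends $x_i$ to $p_i$. If $x_i=0$, let $T_i$ be the normal cone to $\{0\}$.

Since $(\zeta-1)(s-\frac12)=1$, the sequences $\zeta^kx$, $\zeta^kv$ and $w^k=-(s-\frac12)\zeta^kWx$ satisfy (20). □

**Proof of Theorem 3.1.** *(a)* Assume boundedness for linear operators, and let $s=\beta+\mathrm it$ with $\beta,t>0$. By Lemma 3.2, the convex cone

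$$\{(\operatorname{Re}(H(s)X)_{ii})_i: X\succeq0\}$$

misses the open negative orthant, since strict inequalities would persist for some $X\succ0$. Separation gives a diagonal matrix $\Lambda\succeq0$ of trace 1 such that

$$\Lambda H(\beta)+H(\beta)^\top\Lambda+\mathrm it(\Lambda W-W^\top\Lambda)\succeq0 .$$

The real part of this matrix is positive semidefinite and bounded independently of $t$. Its imaginary part is therefore bounded too.

Let $t\to\infty$ along a sequence for which $\Lambda$ converges. In the limit, $\Lambda W=W^\top\Lambda$. Hence $W^\top\Lambda\mathbf 1=0$, so $\Lambda$ is a multiple of $I$ and $W$ is symmetric. The real part now gives $Q+2\beta W\succeq0$. As $\beta>0$ is arbitrary, (21) follows.

For the converse, which is a known computation [1, 2], let $\|\cdot\|_\dagger$ be the norm on $\mathbf 1^\perp$ induced by the inverse of $W$ on that space. For the differences of two iterations, (20) gives

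$$\|\Delta w^+\|_\dagger^2=\|\Delta w\|_\dagger^2-2\sum_i\langle\Delta x_i,\Delta v_i\rangle-\langle\Delta x,Q\Delta x\rangle. \tag{22}$$

The iteration is thus nonexpansive, and its runs are bounded when a fixed point exists.

To identify it with (2), let $\Pi$ be the projection onto $\mathbf 1^\perp$. Take $\theta>0$ with $K+K^\top\succeq2\theta W$; the value $\theta=1/2$ always qualifies. Let $\mathcal T$ have as its graph the pairs

$$(\hat w,\hat v)=(w-\theta Wx,\ \Pi x),$$

where $x$ is computed from $w$ by (20). Then

$$\langle\Delta\hat w,\Delta\hat v\rangle=\langle\Delta v,\Delta x\rangle+\langle\Delta x,(K-\theta W)\Delta x\rangle\ge0 .$$

With $M=\theta W$, we have $M\hat v+\hat w=w$ for every $w$. So $\mathcal T$ is maximal monotone, and $w^+=w-\theta^{-1}M\hat v$. This is (2) with $\tau=1/\theta$.

*(b)* By Lemma 3.2, a resonance gives a run $\zeta^kw^0$ with $|\zeta|=1$, $\zeta\ne1$ and $w^0\neq0$. Together with (a), this proves necessity.

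Now assume (21), and suppose that some run on a solvable problem does not converge. Translate so that $w=x=v=0$ is a fixed point. By (22), the sequences $\|w^k\|_\dagger$ and $\|w^{k+l}-w^k\|_\dagger$ are nonincreasing in $k$.

Replace the run by the one that starts at one of its cluster points. Along the new run, all these sequences are constant. Its starting point is not fixed, since otherwise the original run would converge.

The inner products $\langle w^k,w^l\rangle_\dagger$ now depend only on $k-l$. So $w^k\mapsto w^{k+1}$ extends to a linear isometry of the finite-dimensional span of the run. Consequently, $w^k$ is a finite sum of terms $\zeta^k\hat w$ with distinct $\zeta$ of modulus 1. Fix one such term with $\zeta\ne1$ and $\hat w\ne0$.

Equality of the norms in (22) gives $\langle x_i^k,v_i^k\rangle=0$ and $\langle x_i^k-x_i^l,v_i^k-v_i^l\rangle=0$. Hence

$$\langle x_i^k,v_i^l\rangle+\langle x_i^l,v_i^k\rangle=0\qquad\text{for all }i,k,l. \tag{23}$$

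The pairs $(x^k,v^k)$ are bounded. Let $(\hat x,\hat v)$ be a cluster point of the averages $m^{-1}\sum_{k<m}\zeta^{-k}(x^k,v^k)$. From (20),

$$\hat v+K\hat x=\hat w,\qquad(\zeta-1)\hat w=-W\hat x.$$

Thus $W\hat x\ne0$ and $\hat v=-H(\mathrm it)\hat x$, where $t$ is the real number with $1/(\zeta-1)=\mathrm it-\frac12$. Averaging (23) against $\zeta^{l-k}$ gives $\operatorname{Re}\langle\hat x_i,\hat v_i\rangle=0$. So $(t,\hat x\hat x^*)$ is a resonance.

*(c)* Suppose that (21) holds and $\ker Q=\mathbb R\mathbf 1$. Then $\langle x,Qx\rangle\ge c\|Wx\|^2$ for some $c>0$, and (22) shows that the splitting is averaged. The same identity gives (8) with $L=0$ and $V=2\|\cdot\|_\dagger^2$. Averagedness for $R=0$, where $0$ is the only fixed point, shows that $A$ is stable. Theorem 2.2 gives tolerance. We may also take $\theta>1/2$ above, so that $\tau<2$.

Conversely, suppose that the splitting is tolerant or averaged. In both cases, exact runs are bounded and satisfy

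$$\sum_k\|w^{k+1}-w^k\|^2\le\kappa\|w^0-w^*\|^2 \tag{24}$$

with $\kappa$ independent of the problem. By (a), (21) holds. In particular $Q\mathbf 1=0$, because $\mathbf 1^\top Q\mathbf 1=0$.

Suppose that $Qu=0$ for some $u\notin\mathbb R\mathbf 1$, and fix $\beta>0$. For small $\delta>0$, the matrix $P=uu^\top+\delta I$ satisfies

$$\operatorname{tr}(H(-\beta)P)=\tfrac12\operatorname{tr}(QP)-\beta\operatorname{tr}(WP)\le0 .$$

On real skew-symmetric matrices, the map $S\mapsto\operatorname{diag}(WS)$ has range $\mathbf 1^\perp$. Indeed, a vector $\lambda$ is orthogonal to this range exactly when $\operatorname{diag}(\lambda)W$ is symmetric. As in (a), this means $\lambda\in\mathbb R\mathbf 1$.

We can therefore choose $S$ so that the diagonal entries of $H(-\beta)P-WS$ are all equal, and hence nonpositive. For large $t$, the matrix $X=P+\mathrm iS/t$ is positive definite. The real part of $H(-\beta+\mathrm it)X$ is $H(-\beta)P-WS$. Lemma 3.2 then gives a run with

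$$\sum_k\|w^{k+1}-w^k\|^2=\frac{|\zeta-1|^2}{1-|\zeta|^2}\|w^0\|^2=\frac{\|w^0\|^2}{2\beta}.$$

For small $\beta$, this contradicts (24). □

For $N=2$, the condition $Q\mathbf 1=0$ forces $\gamma_1=\gamma_2$, and the boundary case $Q=0$ is the Peaceman–Rachford method, which need not converge. We recover the theorem of [17]. Already for $N=3$, classes (b) and (c) differ.

**Example 3.3.** Let

$$K=\begin{pmatrix}1&0&0\\-5&15/2&0\\3&-10&7/2\end{pmatrix},\qquad W=\begin{pmatrix}1&-3&2\\-3&11&-8\\2&-8&6\end{pmatrix}.$$

Then $W\succeq0$, $\ker W=\mathbb R\mathbf 1$, and $Q=pp^\top$ with $p=(1,-2,1)^\top$. The kernel of $Q$ is spanned by $\mathbf 1$ and $u=(-1,0,1)^\top$.

Summing the equations that define a resonance gives $\operatorname{tr}(QX)=0$. So the range of $X$ would lie in the complex span of $\mathbf 1$ and $u$. Let $\Delta=\operatorname{diag}(4,0,-1)$. In the basis $\mathbf 1,u$, the Hermitian part of the form $\Delta H(\mathrm it)$ on this span is

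$$\frac12\begin{pmatrix}15&-5\\-5&15\end{pmatrix}\succ0\qquad\text{for every }t.$$

Thus $\operatorname{Re}\operatorname{tr}(\Delta H(\mathrm it)X)>0$ for $X\neq0$, and there is no resonance. This splitting converges on every solvable problem, but it is neither averaged nor tolerant.

### 3.2. Splitting Methods That Need Memory

Let $N=2$, $n_1=n_2=1$ and $U=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The problem is then $0\in T_1(x)+T_2(x)$.

Let $\varphi$ be a real polynomial in $\zeta^{-1}$ with $\varphi(1)=1$, nonzero constant term, and no zeros in $|\zeta|\ge1$. Put $\psi=(9+\zeta^{-1})/10$ and

$$G=\begin{pmatrix}0&g_1\\g_2&0\end{pmatrix},\qquad g_1=\zeta^{-1}\psi\varphi,\qquad g_2=\psi/\varphi. \tag{25}$$

A minimal realization of $G$ is a scheme with stable $A$ that satisfies A1–A3. On the unit circle,

$$|\psi|^2=1-0.09|\zeta-1|^2\ge0.64.$$

**Proposition 3.4.** *(a) Let $\varphi=(3-\zeta^{-m})/2$ with $m\ge1$. The scheme is tolerant. It satisfies a Fejér inequality with memory $m$, and none with smaller memory. For $r=2$, there is no norm, independent of the operators, in which all its exact runs are Fejér monotone with respect to the fixed points.*

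*(b) For a suitable $\varphi$, the exact runs converge whenever $R_1$ and $R_2$ are linear, but some solvable problem in $\mathbb R^2$ has a nonconstant exact run of period 5.*

**Proof.** *(a)* We have

$$\Lambda-G^*\Lambda G=\operatorname{diag}\big(\lambda_1-\lambda_2|g_2|^2,\ \lambda_2-\lambda_1|g_1|^2\big).$$

Choose $\lambda_1=1$ and $\lambda_2=|\varphi|^2=1+\frac34|1-\zeta^m|^2$. Then (10) holds with $\gamma=0.09$. Theorem 2.2 gives tolerance, and its proof gives (8) with memory $m$.

Conversely, suppose that (8) holds with memory $L$. Summing it along the sequences of Step 1 gives $\Lambda-G^*\Lambda G\succeq0$, with $\Lambda$ as in (9). At $\omega=j\pi/m$, we have $|\varphi|=1$ for even $j$ and $|\varphi|=2$ for odd $j$. Hence

$$\lambda_2\le\lambda_1/0.64<2\lambda_1\quad(j\text{ even}),\qquad\lambda_2\ge2.56\lambda_1>2\lambda_1\quad(j\text{ odd}).$$

So $\lambda_2-2\lambda_1$ has at least $m$ sign changes in $(0,\pi)$. It is a polynomial of degree at most $L$ in $\cos\omega$, and therefore $L\ge m$.

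For the last assertion, identify $\mathbb R^2$ with $\mathbb C$. Take $\rho>1$ so close to 1 that $\zeta=\rho e^{\mathrm i\pi/m}$ satisfies $|g_1(\zeta)|g_2(\rho)\ge1$. The sequences

$$b_2^k=\zeta^k,\qquad y_1^k=g_1(\zeta)\zeta^k,\qquad b_1^k=|g_1(\zeta)|\rho^k,\qquad y_2^k=g_2(\rho)b_1^k$$

satisfy the linear equations of the scheme, with an unbounded state $z^k$. Since $|b_i^k|\le|y_i^k|$, each single step is an exact iteration for some linear problem with fixed point $0$. A norm as in the statement would be nonincreasing along $\{z^k\}$, which is impossible.

*(b)* Suppose that $R_1$ and $R_2$ are linear. They commute with the scalar filters $g_1$ and $g_2$, and $g_1g_2=\zeta^{-1}\psi^2$. Up to an exponentially decaying term,

$$y_1^k=R_2R_1\big(0.81\,y_1^{k-1}+0.18\,y_1^{k-2}+0.01\,y_1^{k-3}\big).$$

For $|\zeta|\ge1$ and $\zeta\ne1$, we have $|\zeta^{-1}\psi(\zeta)^2|<1$. The nonexpansive linear map $R_2R_1$ leaves its fixed space and the orthogonal complement invariant. On the complement, all characteristic roots of the recursion lie in the open unit disc. On the fixed space, the only further root is the simple root 1. Thus $y_1^k$ converges, and stability gives convergence of all the other variables.

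Now put $\nu=e^{2\pi\mathrm i/5}$. Let $\varphi$ be the multiple of

$$1-2\varrho\cos(4\pi/5)\,\zeta^{-1}+\varrho^2\zeta^{-2}$$

with $\varphi(1)=1$. As $\varrho\uparrow1$, the value $\varphi(\nu^2)$ tends to zero, while $\varphi(\nu)$ has a nonzero limit. So we can fix $\varrho<1$ with $|g_1(\nu)g_2(\nu^2)|\ge4$. The sequences

$$b_2^k=\nu^k,\qquad y_1^k=g_1(\nu)\nu^k,\qquad b_1^k=\tfrac12|g_1(\nu)|\nu^{2k},\qquad y_2^k=g_2(\nu^2)b_1^k$$

satisfy the linear equations of the scheme, with a nonconstant state of period 5. We have

$$|\nu^{2k}-\nu^{2j}|\le2|\nu^k-\nu^j|,\qquad|\nu^k-\nu^j|=|\nu^{4k}-\nu^{4j}|\le2|\nu^{2k}-\nu^{2j}|.$$

Hence, for $i=1,2$, the assignment $0\mapsto0$, $y_i^k\mapsto b_i^k$ is nonexpansive. Nonexpansive extensions of these two assignments define a solvable problem on which the periodic sequence is an exact run. □
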